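# A square-root law for anomaly detectors calibrated on similar segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The breakpoint based anomaly detector of Krönert, Hattab and Celisse calibrates its $p$-values on the past segments that most resemble the current one, but its false discovery guarantee is stated for a sliding window. This paper shows how much of that guarantee survives the use of similarity. The detector is given the true breakpoints, the true past labels and iid normal scores. Segments have a common length $L$ and are judged once complete.

Suppose that the similarity sorts segments into a fixed number $N\ge2$ of classes, with ties broken by recency. In the worst case over series and similarities, a $p$-value threshold $q$ gives a false alarm rate of order $\sqrt{q/L}$ instead of $q$, as $qL$ and the anomaly proportion $\pi$ tend to zero. For calibration sets much larger than $1/q$, the leading constant is found exactly unless $N\in\{6,12,20,\dots\}$. It equals $\sqrt N-1$ when $N$ is a square. As $\pi L\to0$, false discovery control with well separated anomalies therefore takes order $1/(L\pi^2)$ calibration points instead of $1/\pi$.

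With the Bhattacharyya similarity on empirical means and standard deviations, one series with Gaussian reference laws makes the detector flag a proportion of points tending to one, for every calibration size. Similarities computed from the quartiles of long segments raise the false alarm probability by a factor of at most about four.

**Keywords:** anomaly detection, time series, calibration set, FDR, lower bound.

## 1 Introduction

An anomaly detector turns a score into a $p$-value by comparing it with a calibration set of normal scores. When normal test and calibration scores are exchangeable, the Benjamini–Hochberg (BH) procedure [3] applied to these $p$-values controls the false discovery rate (FDR) [4, 5]. If a proportion $\pi$ of the points are detectable anomalies, order $1/(\alpha\pi)$ calibration points suffice at level $\alpha$ [4]. An online version for stationary series is developed in [2].

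Krönert, Hattab and Celisse [1] extend this approach to series whose reference distribution changes at breakpoints. A recent segment is too short to supply a calibration set, so their detector, BKAD, borrows points from the most similar past segments. Their Theorem 1 and Corollary 1 concern an ideal detector with exact breakpoints, iid scores and true labels. That detector also replaces the similarity step by a sliding window.

This last replacement looks harmless, since all segments produce the same law of scores. However, the similarity is computed from the observations that also produce the scores, and the link between the two can change at every breakpoint. The present paper measures the resulting loss with the other idealizations kept in place.

Earlier work does not give this loss. Calibration within classes is Mondrian conformal prediction, which is valid for exchangeable observations [6]. Naive localization can lose coverage, and the corrections in [7, 8] restore it for exchangeable observations. Here only the scores are exchangeable. The bounds of [9] for weights fixed in advance show no loss with iid scores, but the weights of BKAD depend on the data. A lower bound on conditional coverage after known breaks is proved in [10], and similarity weights are assessed experimentally in [11].

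The source of the square root is classical. Samuels and Steele [12] showed that one can select online an increasing subsequence of expected length about $\sqrt{2n}$ from $n$ iid values, and no longer. The elementary selection bound in Lemma 3 follows the budget argument for that problem [13, 14]. The new work lies in bounding how fast several competing calibration windows can be emptied of high scores, and in a schedule that meets this bound.

**Four results are established for the idealized detector of Section 2:**

- Every similarity with $N$ classes obeys a non-asymptotic bound on the long-run false alarm rate, whose leading term for small $qL$ is $\sqrt{Nq/L}$.
- The order $\sqrt{q/L}$ is attained, already by the sign of the segment mean. The exact constant is obtained for most $N$ when the calibration set is large. For anomalies rarer than breakpoints, this gives the order of the calibration size needed for false discovery control.
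- The Bhattacharyya similarity of [1], computed from empirical moments, admits no worst-case guarantee for any threshold or calibration size.
- A similarity computed from a few well spaced order statistics raises the false alarm probability by a bounded factor only.

Section 2 sets out the model and the detector. Section 3 states the results and discusses their scope. The proofs are in Appendix A.

## 2 Calibration based on segment similarity

### 2.1 Modeling of the time series

Let $L\ge1$ and $\pi\in(0,1)$. The $i$-th segment is $S_i=(X_{(i-1)L+1},\dots,X_{iL})$. The label $A_u$ equals $1$ when $X_u$ is an anomaly.

**Definition 1 (Admissible series).** The pairs $(A_u,X_u)$ are independent and $A_u\sim \mathrm{Ber}(\pi)$. In segment $i$, the law of $X_u$ is $\mathcal P_{0,i}$ given $A_u=0$ and $\mathcal P_{1,i}$ given $A_u=1$. Each point has a score $s_u=a(X_u,i)$. The series is *admissible* if, given $A_u=0$, the score has a continuous distribution function $F$ that does not depend on $i$. Its anomalies are *separated* if their scores almost surely exceed all normal scores.

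This is the model of [1] with its oracle score. In all the examples below, the whole sequence of oracle scores is iid, anomalies included, as required there.

### 2.2 Description of the detector

**Definition 2 (Detector).** Fix a similarity function $sim$ between segments and integers $1\le\nu\le n$. When segment $i$ is complete, three steps are applied.

1. The earlier segments are ranked by decreasing $sim(S_i,S_j)$. Ties go to the more recent segment.
2. Their normal points are listed in this order, latest first within a segment. The first $n$ form the calibration set. If fewer than $n$ exist, nothing is flagged.
3. A point $u$ of $S_i$ is flagged if fewer than $\nu$ calibration scores exceed $s_u$.

Step 3 compares the empirical $p$-value with the threshold
$$q=\frac{\nu}{n+1}.$$

This is Algorithm 1 of [1] with oracle inputs and a fixed threshold, for segments short enough to remain entirely in the active set. Its *BH version* applies BH at level $Lq$ to each segment, and flags at least the same points. For a target level $\alpha$, the tuning in [1] is $q=\alpha\pi/(1-\alpha+\pi)$ for the fixed threshold and $q=\alpha\pi/(1-\alpha+L\pi)$ for BH.

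Let $FP_1^T$ be the number of normal points flagged among the first $T$, and let $FDP_1^T$ be their share of all flagged points. The *false alarm rate* is
$$FAR=\limsup_{T\to\infty}FP_1^T/T.$$
A constant similarity gives a sliding window. In that case, exchangeability and the ergodic theorem show that $FP_1^T/T\to(1-\pi)q$ almost surely.

**Definition 3 (Similarity with $N$ classes).** A similarity has $N$ classes if $sim(S,S')=\mathbb 1[h(S)=h(S')]$ for a measurable map $h$ into $\{1,\dots,N\}$. Given $L,\pi,\nu,n$, let $\rho_N$ be the smallest constant that bounds $FAR$ almost surely, for every admissible series and every such similarity.

## 3 Theoretical results

### 3.1 Worst-case false alarm rate

The first result holds for fixed values of all the parameters.

**Theorem 1 (Upper bound).** *Assume $n\ge2\nu L$ and put $\bar q=\nu L/(n-\nu L)$. Then*
$$L\rho_N\le\sqrt{N\bar q}+5N^{1/3}\bar q^{\,2/3}.$$

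When $qL\to0$, one has $\bar q\sim qL$. The next theorem shows that the resulting order $\sqrt{q/L}$ is correct. Define
$$\kappa_2=\frac1{\sqrt8},\qquad \kappa_N=\max_{2\le r\le N-1}\sqrt{\frac{(N-r)(r-1)}{r}}\quad(N\ge3),$$
where $r$ is an integer. Call $N$ *exceptional* if $N=r(r+1)$ for an integer $r\ge2$. Put $\bar\kappa_N=\sqrt N-1$ for exceptional $N$, and $\bar\kappa_N=\kappa_N$ otherwise.

**Theorem 2 (Square-root law).** *Fix $N\ge2$, and let $L,\pi,\nu,n$ vary so that $\pi\to0$ and $qL\to0$. Then*
$$\Big(\tfrac23\kappa_N-o(1)\Big)\sqrt{q/L}\ \le\ \rho_N\ \le\ \big(\bar\kappa_N+o(1)\big)\sqrt{q/L}.$$
*If also $\nu\to\infty$, the factor $\frac23$ can be replaced by $1$. In that case, for every non-exceptional $N$,*
$$\rho_N\sim\kappa_N\sqrt{q/L}.$$

*The lower bounds hold almost surely for $\liminf_T FP_1^T/T$ on series with separated anomalies. The class of a segment in these examples is the direction of its mean, rounded to one of $N$ evenly spaced directions in the plane. For $N=2$, the data are real and the class is the sign of the mean.*

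If $N$ is a square, then $\kappa_N=\sqrt N-1$. The first values are as follows.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| constant | 0.354 | 0.707 | 1 | 1.225 | 1.414 to 1.450 | 1.633 | 1.826 | 2 |

The mechanism is easiest to see with $N=2$, $L=1$, uniform scores and large $\nu$. For about $2n$ steps, class 1 receives the scores below $1/2$, which empties its window of high scores. For the next $2n$ steps, it receives only the scores in a band of width $\sqrt{q/2}$ that moves from $1/2$ up to $1$. Nearly all of these are flagged, and class 2 takes everything else. The false alarm rate is $\frac12\sqrt{q/2}=\sqrt{q/8}$, although the scores of the whole series are iid.

Enlarging the calibration set at a fixed threshold does not remove the loss. The threshold itself has to be lowered.

### 3.2 Control of the FDP

Let $FDP^*_N$ be the smallest constant that bounds $\limsup_T FDP_1^T$ almost surely, over admissible series with separated anomalies and similarities with $N$ classes.

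**Corollary 1.** *Fix $N\ge2$ and $\alpha\in(0,1)$, and let $\pi L\to0$.*

1. *If $q\sim\alpha\pi/(1-\alpha)$, as in [1], then $FDP_N^*\to1$ whatever the choice of $\nu$. The same holds for the BH version.*
2. *The smallest $n$ for which some $\nu$ gives $FDP^*_N\le\alpha$ lies between $(\frac49\kappa_N^2-o(1))\,n_0$ and $(\bar\kappa_N^2+o(1))\,n_0$, where*
$$n_0=\frac{(1-\alpha)^2}{\alpha^2\pi^2L}.$$

Corollary 1 of [1] therefore cannot be extended to general similarities with the same tuning, even if they use only one bit of information per segment.

### 3.3 Similarities based on moments and on quantiles

Let $\hat\mu,\hat\sigma$ and $\hat\mu',\hat\sigma'$ be the empirical means and standard deviations of $S$ and $S'$, normalized by $L$. Put $\bar\sigma^2=(\hat\sigma^2+\hat\sigma'^2)/2$. For $\beta>0$, consider
$$sim(S,S')=-\frac{(\hat\mu-\hat\mu')^2}{8\bar\sigma^2}-\beta\ln\frac{\bar\sigma}{\sqrt{\hat\sigma\hat\sigma'}}.\tag{1}$$
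For $\beta=1$, this is minus the Bhattacharyya distance between the fitted Gaussians. The formula in [1] has $\beta=1/2$. It leaves the pooled scale and the estimators unspecified, and the usual choices are made here.

**Theorem 3 (No guarantee with empirical moments).** *Let $L\ge2$. Let the pairs $(A_u,\varepsilon_u)$ be iid, with $\varepsilon_u$ integrable and atomless. Assume that, given $A_u=0$, the noise has a density $f$ that is continuous and positive at $0$. In segment $i$, set $X_u=\mu_i+\sigma_i\varepsilon_u$, where*
$$(\mu_i,\sigma_i)=(0,1)\ \text{ if $i$ is a square},\qquad(\mu_i,\sigma_i)=(i^{-1},i^{-4})\ \text{ otherwise}.$$
*For the similarity (1) and all $1\le\nu\le n$, the following hold.*

1. *With the oracle $z$-score $s_u=|\varepsilon_u|$, the proportion of flagged points tends to $1$ and $FDP_1^T\to1-\pi$, almost surely.*
2. *Suppose also that the anomalous noise is bounded away from $0$. Standardize each segment by its own $\hat\mu$ and $\hat\sigma$. As $i\to\infty$ along non-squares, the $\lceil n/L\rceil$ segments ranked first converge in total variation, jointly with the current segment, to independent standardized Gaussian samples that are independent of it.*

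The second statement shows that the problem persists with estimated $z$-scores. The detector then behaves as if it had been calibrated on Gaussian data, whatever the density $f$.

Both counterexamples use the fact that a single observation can determine a moment of its segment. Well spaced order statistics behave differently.

**Proposition 1 (Bounded loss with quantiles).** *Let the series be admissible and real-valued. Fix ranks $0=r_0<r_1<\dots<r_d<r_{d+1}=L+1$ and put $g=\min_l(r_{l+1}-r_l-1)$. If the similarity depends on each segment only through its order statistics of ranks $r_1,\dots,r_d$, then for every $u$,*
$$\mathbb P(u\text{ is a false alarm})\le\frac{\nu}{g\lfloor n/L\rfloor+1}.$$

For example, take $L=4g+3$ and use the median and the interquartile range in (1). When $n\gg L$, the bound is about $(4+3/g)\,q$, whatever the reference distributions.

### 3.4 Discussion of the hypotheses

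The detector is given exact breakpoints, scores and past labels, so the losses come from the similarity step alone. They are distinct from the contamination of the calibration set observed in the experiments of [1]. Those experiments also have $\pi L$ close to $1$, outside the regime of Corollary 1. The series used here are designed worst cases.

The proofs use equal segment lengths and decisions taken on complete segments. Theorems 1 and 2 also use the tie-breaking rule of Definition 2. Their upper bounds only require that a class be assigned without looking at future segments, so they cover online clustering with permanent assignments. The sharp upper constant is proved for the fixed threshold. For the BH version, Theorem 1 applies with $L\nu$ in place of $\nu$, provided $n\ge2\nu L^2$.

The lower bounds concern this calibration rule. They do not apply to a sliding window, or to methods that adjust the threshold from observed errors [15].

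## 4 Conclusion

Identically distributed scores do not make it safe to choose the calibration set by similarity. For the idealized detector studied here, three situations arise:

- Similarities based on well spaced quantiles lose a bounded factor in false alarm probability.
- General similarities with $N$ classes have a worst-case false alarm rate of order $\sqrt{q/L}$ for small $qL$ and $\pi$.
- The Bhattacharyya similarity on empirical moments can make the detector flag almost everything.

The exact constant in Theorem 2 remains open for exceptional $N$ and for bounded $\nu$.

## Appendix A. Proofs

### A.1 Notation and preliminary lemmas

For a normal point, put $V_u=\pi+(1-\pi)F(s_u)$. For an anomaly, draw $V_u$ independently and uniformly on $(0,\pi)$. The $V_u$ are then iid uniform on $(0,1)$. Define
$$Y_u=V_u^L,\qquad M_i=\max_{u\text{ in segment }i}Y_u.$$
The $M_i$ are iid uniform. Almost surely, the $Y_u$ are distinct and order the normal points as the scores do. Anomalies have $Y_u<\pi^L$, and normal points have $Y_u>\pi^L$.

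Let $Z_i=h(S_i)$. The *window* of class $c$ at time $i$ consists of the last $n$ normal points of the earlier segments of that class, or all of them if there are fewer. Let $\theta_{c,i}$ be the $\nu$-th largest $Y$-value in a full window, and $1$ if the window is not full. Each $\theta_{c,i}$ is determined before segment $i$.

Put $\theta_i=\theta_{Z_i,i}$, and let $D_i$ count the points of segment $i$ with $Y_u>\theta_i$. When the window is full, $D_i$ is the number of false alarms in the segment. At most $Nn$ segments containing a normal point meet a window that is not full. Hence
$$L\cdot FAR=\operatorname{av}D_i,\qquad\text{where}\quad \operatorname{av}\xi_i=\limsup_{I\to\infty}\frac1I\sum_{i\le I}\xi_i.$$

Put $k=n/L$, so that $\bar q=\nu/(k-\nu)$. A segment $j<i$ is *stored* at time $i$ if it has a normal point and all its normal points are in the window of its class.

**Lemma 1.** *Let $0<y<1$.*

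*(a) A segment $j<i$ with a normal point is stored at time $i$ if $i-j\le k$, or if an older segment of its class is stored.*

*(b) If $\nu$ stored segments of class $c$ have maxima above $y$, then $\theta_{c,i}>y$.*

*(c) If $\theta_{c,i}\le y$, then at least $k-\nu$ stored segments of class $c$ have maxima at most $y$.*

*Proof.* Parts (a) and (b) follow from the definitions. In (c), the window is full, so it meets at least $k$ segments. All except possibly the oldest are stored. At most $\nu-1$ of the stored segments contain a value above $y$. ∎

**Lemma 2 (Level crossings).** *Assume $k>\nu$. For all $I$ and $0<y<1$,*
$$\#\{i\le I:\theta_i\le y<M_i\}\le\bar q\;\#\{j\le I:M_j\le y\}.$$

*Proof.* Count the pairs $(i,j)$ such that $i\le I$, $\theta_i\le y<M_i$, $M_j\le y$, and $j$ is stored in class $Z_i$ at time $i$. By Lemma 1(c), each $i$ counted on the left belongs to at least $k-\nu$ pairs.

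Suppose some $j$ were paired with $i_1<\dots<i_{\nu+1}$. By (a), the segments $i_1,\dots,i_\nu$ would be stored at time $i_{\nu+1}$. Then (b) would give $\theta_{i_{\nu+1}}>y$, a contradiction. Each $j$ thus belongs to at most $\nu$ pairs. ∎

**Lemma 3.** *Assume $k\ge2\nu$ and let $0<\epsilon<1$. Almost surely,*
$$\operatorname{av}\mathbb 1[M_i>\theta_i]\le\sqrt{N\bar q},\tag{2}$$
$$\operatorname{av}\mathbb 1[M_i>\max(\theta_i,1-\epsilon)]\le\sqrt{2N\epsilon\bar q},\tag{3}$$
$$\operatorname{av}(D_i-1)^+\le5N^{1/3}\bar q^{\,2/3}.\tag{4}$$

*Proof.* **Step 1: Budgets.** Integrate Lemma 2 against $dy$ on $(0,1)$, against $dy$ on $(1-\epsilon,1)$, and against $dy/y$ on $(0,1)$. The strong law of large numbers gives
$$\operatorname{av}(M_i-\theta_i)^+\le\frac{\bar q}2,\qquad\operatorname{av}\big(M_i-\max(\theta_i,1-\epsilon)\big)^+\le\epsilon\bar q,\qquad\operatorname{av}\ln^+\frac{M_i}{\theta_i}\le\bar q.$$

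**Step 2: Choice of the class.** Let $\psi(\theta,\cdot)$ be a bounded nonnegative function of the $Y$-values of a segment, with expectation at most $\gamma$ for every fixed $\theta$. Since $\psi(\theta_i,\cdot)\le\sum_c\psi(\theta_{c,i},\cdot)$, the strong law for bounded martingale differences gives $\operatorname{av}\psi(\theta_i,\cdot)\le N\gamma$.

**Step 3: First alarms.** For $w>0$, let $\varphi_w(x)=(1-x/w)\mathbb 1[0<x\le w]$. Then
$$\mathbb 1[x>0]=\varphi_w(x)+\frac{\min(x^+,w)}w,\qquad\mathbb E\,\varphi_w(M_i-\theta)\le\frac w2.\tag{5}$$
By Steps 1 and 2, the left sides of (2) and (3) are at most $Nw/2+\bar q/(2w)$ and $Nw/2+\epsilon\bar q/w$. Minimizing over $w$ proves both bounds.

**Step 4: Further alarms.** Fix $\theta\in(0,1]$. For a segment with maximum $M$, let $D$ count its values above $\theta$, and put $x=\ln^+(M/\theta)$. On $(0,\infty)$, the variable $x$ has density at most $1$. Given $x>0$, the variable $D-1$ is binomial with parameters $L-1$ and $1-e^{-x/L}$. Thus $\mathbb P(D-1=d\mid x)\le x^d/d!$.

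For $\lambda>e$, the inequality $d^d/d!\le e^{d-1}$ gives
$$\mathbb E\big((D-1)^+-\lambda x\big)^+\le\sum_{d\ge1}\int_0^{d/\lambda}(d-\lambda x)\frac{x^d}{d!}\,dx=\sum_{d\ge1}\frac{d^{d+2}}{(d+2)!\,\lambda^{d+1}}\le\frac1{(\lambda-e)^2}.$$
By Steps 1 and 2, $\operatorname{av}(D_i-1)^+\le\lambda\bar q+N(\lambda-e)^{-2}$. Taking $\lambda=e+(N/\bar q)^{1/3}$ gives $e\bar q+2N^{1/3}\bar q^{\,2/3}$. This proves (4), since $\bar q\le1$. ∎

### A.2 Proof of Theorem 1

Write $D_i=\mathbb 1[M_i>\theta_i]+(D_i-1)^+$ and add (2) and (4). ∎

### A.3 Proof of the upper bound in Theorem 2

The bound (2) is improved by showing that the classes share three tasks. One class absorbs the highest scores, some are being emptied of high scores, and only the others raise many alarms.

Here $k\to\infty$ and $\nu/k\sim\bar q\sim qL\to0$. Fix $0<\epsilon<1/4$ and $t>0$, and put $B=\lfloor\epsilon k\rfloor$ and $w=t\sqrt{\bar q}$. Call segment $i$ a *low alarm* if $\theta_i<M_i\le1-\epsilon$. By (3) and (4), only the low alarms remain to be counted.

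**Step 1: Three kinds of classes.** Divide time into blocks of $B$ segments. A block is *good* if at least $N\nu$ of its maxima exceed $1-\epsilon$. Let $\delta$ be the probability that a block is not good. Let $\eta_b$ be the Kolmogorov distance between the empirical law of the maxima in block $b$ and the uniform law. Since $B/\nu\to\infty$, both $\delta$ and $\mathbb E\eta_1$ tend to zero.

If block $b-1$ is good, some class receives at least $\nu$ maxima above $1-\epsilon$ in it. Call the first such class *blocked* in block $b$. Since $2B\le k$, Lemma 1 shows that this class has no low alarm in block $b$.

A class is *active* in block $b$ if it has at least $\nu$ low alarms there. It is *idle* if it is neither active nor blocked. Let $a_b$ and $J_b$ be the numbers of active and idle classes. If block $b-1$ is good, then
$$a_b+J_b=N-1.\tag{6}$$

**Step 2: Alarms raise the threshold.** Fix a class $c$ and a block $b$. Once $\nu$ low alarms of class $c$ have occurred in the block, let $\tilde\theta_{c,i}$ be the $\nu$-th largest maximum among its low alarms in the block before time $i$. This quantity is determined before segment $i$ and is nondecreasing within the block. By Lemma 1, it is at most $\theta_{c,i}$.

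For an active class, let $y^-_{c,b}$ be the smallest maximum among its first $\nu$ low alarms in the block. Let $y^+_{c,b}$ be the $\nu$-th largest among all its low alarms in the block. Then $\tilde\theta_{c,i}\in[y^-_{c,b},y^+_{c,b}]$.

Consider the low alarms after the first $\nu$. For each $y$, at most $\nu$ of them satisfy $\tilde\theta_{c,i}\le y<M_i$. Integration over $[y^-_{c,b},y^+_{c,b}+w]$ gives
$$\sum\min(M_i-\tilde\theta_{c,i},w)\le\nu\,(y^+_{c,b}-y^-_{c,b}+w),$$
where the sum runs over these alarms.

Apply (5) to each of them, and extend the sum of the terms $\varphi_w(M_i-\tilde\theta_{c,i})$ to all pairs $(c,i)$ for which $\tilde\theta_{c,i}$ is defined. Block $b$ has at most $Ba_b$ such pairs, and each term has conditional mean at most $w/2$. By the martingale strong law, the number of low alarms in the first $m$ blocks is almost surely at most
$$2N\nu m+\frac{wB}2\sum_{b\le m}a_b+\frac\nu w\sum_{\substack{(c,b)\text{ active}\\ b\le m}}(y^+_{c,b}-y^-_{c,b})+o(m).\tag{7}$$

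**Step 3: Lowering a threshold takes idle time.** For each class, the last sum in (7) is at most $1$ plus the sum of $y^+_{c,b}-y^-_{c,b'}$ over its consecutive active blocks $b<b'\le m$.

Consider a positive term, and put $y=y^-_{c,b'}<y^+_{c,b}$. Let $i$ be the low alarm in block $b'$ with $M_i=y$. Then $\theta_{c,i}<y$. By Lemma 1(c), at least $k-\nu$ segments stored in class $c$ at time $i$ have maxima at most $y$.

Let $b_0$ be the block of the oldest segment stored in class $c$ at time $i$. Two facts follow from Lemma 1(a) and (b).

- One has $b_0\ge b$. Otherwise, $\nu$ segments of block $b$ with maxima at least $y^+_{c,b}>y$ would be stored.
- Class $c$ is not blocked in any block $b''$ with $b_0+2\le b''<b'$. Otherwise, $\nu$ segments of block $b''-1$ with maxima above $1-\epsilon\ge y$ would be stored.

Class $c$ is therefore idle in all these blocks $b''$. After the blocks $b_0$, $b_0+1$ and $b'$ are discarded, at least $k-\nu-3B$ of the stored segments with maxima at most $y$ remain.

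For every idle pair $(c,b'')$ with $b<b''<b'$, set $x_{c,b''}=y$. Do this for each positive term, and set $x_{c,b''}=1$ for all other idle pairs. Define
$$\psi_b(z)=\max_{c\text{ idle in }b}(1-x_{c,b})\,\mathbb 1[z\le x_{c,b}],$$
with $\psi_b=0$ if no class is idle. Each positive term is at most $1-y$, and distinct terms use disjoint sets of segments. Hence
$$\sum_{\substack{(c,b)\text{ active}\\ b\le m}}(y^+_{c,b}-y^-_{c,b})\le N+\frac1{k-\nu-3B}\sum_{b\le m}\ \sum_{j\text{ in block }b}\psi_b(M_j).\tag{8}$$

**Step 4: The idle classes compete for low scores.** Order the $J=J_b$ levels of block $b$ as $x_1\le\dots\le x_J$, and put $x_0=0$ and $x_{J+1}=1$. Then
$$\int_0^1\psi_b=\sum_{l=1}^J(x_l-x_{l-1})(1-x_l)=\frac12-\frac12\sum_{l=1}^{J+1}(x_l-x_{l-1})^2\le\frac J{2(J+1)}.$$
The function $\psi_b$ is nonincreasing with values in $[0,1]$, so
$$\frac1B\sum_{j\text{ in block }b}\psi_b(M_j)\le\frac{J_b}{2(J_b+1)}+\eta_b.\tag{9}$$
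This holds pathwise, although $\psi_b$ depends on future segments.

**Step 5: Optimization.** Define
$$G(t)=\frac12\max_{1\le r\le N}\Big[(N-r)t+\frac{r-1}{rt}\Big].$$
Combine (6)–(9), with $r=J_b+1$, and apply the strong law to the blocks. The long-run frequency of low alarms is at most
$$\frac{2N\nu}B+\frac{k-\nu}{k-\nu-3B}\sqrt{\bar q}\,\Big[G(t)+\Big(Nt+\frac1t\Big)\delta+\frac{\mathbb E\eta_1}t\Big].$$
The first term is $O(\bar q)$, and the bound does not depend on the series or on $h$. Adding (3) and (4) gives
$$\limsup\frac{L\rho_N}{\sqrt{\bar q}}\le\frac{G(t)}{1-3\epsilon}+\sqrt{2N\epsilon}.$$
Let $\epsilon\to0$. It remains to choose $t$.

- For every $N$, the inequality $rt+1/(rt)\ge2$ gives $G(N^{-1/2})\le\sqrt N-1$.
- For $N=2$, one has $G(2^{-1/2})=1/\sqrt8$.
- For non-exceptional $N\ge3$, there is an integer $r$ with $2\le r\le N-1$ and $r(r-1)<N<r(r+1)$. Take $t^2=(r-1)/(r(N-r))$. Then $1/(r(r+1))\le t^2\le1/(r(r-1))$, so the concave sequence defining $G(t)$ is maximal at this $r$. Thus $G(t)=\sqrt{(N-r)(r-1)/r}\le\kappa_N$. ∎

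### A.4 Proof of the lower bounds in Theorem 2

For $N\ge3$, let $r$ attain the maximum defining $\kappa_N$, and put $P=N-1$. For $N=2$, put $r=P=2$. Fix $\epsilon>0$ and set
$$v=\frac{r-1}{2(P-r+1)},\qquad R=\lceil(1+\epsilon)rk\rceil,\qquad w=\sqrt{2\nu v/R}.$$
Then $w\to0$. Time is measured in rounds of $R$ segments.

**Step 1: The schedule.** Consider the following itinerary. For $l=1,\dots,r-1$ in turn, a class spends one round at *station* $l$. It then *climbs* from level $l/r$ to level $1$, at speed $v$ per round.

The total height climbed is $(r-1)/2$, so the itinerary lasts $P$ rounds. Each class $c\le N-1$ repeats it periodically, shifted by $c$ rounds. With half-open time intervals, no station is ever occupied by two classes.

A class $c$ climbing at level $\ell$ is given the *band* $(\ell+(c-1)w,\ \ell+cw]$. All classes climb at the same speed, so their level differences take finitely many values, which depend only on $N$ and $r$. The bands are therefore disjoint when $w$ is small.

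For $y\in(0,1)$, define the deterministic step function $c_i(y)$ as follows.

- If $y$ lies in a band at time $i$, take the class that owns the band.
- Otherwise, if $y\in((l-1)/r,l/r]$ and station $l$ is occupied, take its occupant.
- In all other cases, take $N$.

**Step 2: The series.** Let $e_1,\dots,e_N$ be evenly spaced unit vectors in the plane, or $\pm1$ when $N=2$. Let $h(S)$ be the first index $c$ that maximizes the scalar product of $e_c$ with the mean of $S$.

Number from left to right the intervals on which $c_i$ is constant, and let $m_i(y)$ be the number of the interval containing $y$. Draw iid uniform variables $V_u$. In segment $i$, set
$$A_u=\mathbb 1[V_u\le\pi],\qquad Y_u=V_u^L,\qquad X_u=\Lambda^{\,i+m_i(Y_u)}(1+Y_u)\,e_{c_i(Y_u)},$$
where $\Lambda>2$.

The points whose $Y_u$ lies in the same interval as $M_i$ add up to a multiple of $e_{c_i(M_i)}$, with coefficient at least $\Lambda^{i+m_i(M_i)}$. The other points have total norm at most $2L\Lambda^{i+m_i(M_i)-1}$. For $\Lambda$ large in terms of $N$ and $L$, it follows that
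$$Z_i=c_i(M_i).$$

The norm of $X_u$ determines $Y_u$. Take the score $Y_u$ if $Y_u>\pi^L$, and $1+Y_u$ otherwise. The series is admissible, its scores are iid and its anomalies are separated.

**Step 3: A stay at a station renews the window.** During a stay of class $c$ at station $l$, each of the $R$ segments joins $c$ independently, with probability at least $1/r-Nw$. By Chebyshev's inequality, at least $(1+\epsilon/2)k$ of them do so, with probability $1-o(1)$. The expected number of anomalies during the stay is $\pi LR=o(n)$.

With probability $1-o(1)$, the class therefore receives at least $n$ normal points. Call the stay *successful* in that case. The window then contains only values at most $l/r$.

**Step 4: A climb produces false alarms.** Let $i$ be a time in the following climb at which the band $(y_0,y_0+w]$ lies in $(0,1)$. Note that $y_0\ge l/r\ge1/r$. Condition on $M_i=y_0+aw$, where $0<a<1$. This does not affect the earlier segments.

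Let $H$ count the segments received earlier in this climb whose maximum exceeds $M_i$. It is a sum of independent Bernoulli variables, and
$$\operatorname{Var}H\le\mathbb EH\le\sum_{d\ge1}\Big((1-a)w-\frac{dv}R\Big)^+\le\frac{(1-a)^2w^2R}{2v}=\nu(1-a)^2.$$

Let $H'$ count the non-maximal points of those segments that exceed $M_i$. A segment with maximum $y'>M_i$ has on average
$$(L-1)\big(1-(M_i/y')^{1/L}\big)\le\ln(y'/M_i)$$
such points. Here $y'\le y_0+w$, so this is at most $rw$. Hence $\mathbb EH'\le\nu rw$.

If the stay was successful and $H+H'<\nu$, then segment $i$ contains a false alarm. Markov's inequality gives
$$\mathbb P(H+H'\ge\nu)\le(1-a)^2+rw.$$
With $\gamma_a=(1-(1-a)^2)/2$, Chebyshev's and Markov's inequalities also give
$$\mathbb P(H+H'\ge\nu)\le\frac1{\gamma_a^2\nu}+\frac{rw}{\gamma_a}.$$

Let $E_{c,i}$ be the event that the stay was successful, $M_i$ lies in the band, and $H+H'<\nu$. Integration over $a$ gives $\mathbb P(E_{c,i})\ge(\chi-o(1))\,w$, uniformly in $c$ and $i$. Here $\chi=2/3$ in general. By dominated convergence, $\chi=1$ if $\nu\to\infty$.

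**Step 5: Long-run frequency.** At a given time, the events $E_{c,i}$ are disjoint. Each depends on at most $PR+1$ consecutive segments, and their definitions have period $PR$. The strong law of large numbers therefore applies.

The band leaves $(0,1)$ during a vanishing fraction of the climbing time. Almost surely,
$$L\liminf_T\frac{FP_1^T}T\ge(\chi-o(1))\,\frac{(N-1)(P-r+1)}P\,w=(\chi-o(1))\,\kappa_N\sqrt{\frac{qL}{1+\epsilon}}.$$
Since $\epsilon$ is arbitrary, both lower bounds follow. ∎

### A.5 Proof of Corollary 1

Separated anomalies are all flagged once $n$ normal points are available. Their frequency tends to $\pi$, so almost surely
$$\limsup_T FDP_1^T=\frac{FAR}{FAR+\pi}.$$
This is at most $\alpha$ exactly when $FAR\le\alpha\pi/(1-\alpha)$.

In the first statement, $qL\to0$. The series of Theorem 2 have $FAR/\pi$ at least of order $(\pi L)^{-1/2}$, which tends to infinity. The BH version raises at least as many false alarms.

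For the second statement, suppose that $FDP_N^*\le\alpha$. A constant map $h$ gives $FAR=(1-\pi)q$, which forces $q=O(\pi)$ and hence $qL\to0$. Theorem 2 then gives
$$\Big(\tfrac23\kappa_N-o(1)\Big)\sqrt{q/L}\le\frac{\alpha\pi}{1-\alpha}.$$
The lower bound on $n$ follows from $n+1\ge1/q$.

Conversely, take $\nu=1$ and $n=\lceil(1+\epsilon)\bar\kappa_N^2n_0\rceil$ for any fixed $\epsilon>0$. Then $qL\to0$, and Theorem 2 eventually gives $\rho_N\le\alpha\pi/(1-\alpha)$. ∎

### A.6 Proof of Theorem 3

Call a segment *wide* if its index is a square and *narrow* otherwise. Throughout, $i\to\infty$ along narrow segments. Almost surely, all empirical standard deviations are positive.

Dropping a term that depends only on $i$, the earlier segments are ranked by increasing
$$\Delta_{ij}=\frac{(\hat\mu_i-\hat\mu_j)^2}{8\bar\sigma^2}+\frac\beta2\ln\frac{\bar\sigma^2}{\hat\sigma_j}\ \ge\ \frac{(\hat\mu_i-\hat\mu_j)^2}{8\bar\sigma^2}+\frac\beta2\ln\frac{\bar\sigma}{\sqrt2}.\tag{10}$$

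By the Borel–Cantelli lemma, all the points of narrow segment $i$ eventually lie within $i^{-3}$ of $1/i$. Thus $(\hat\mu_i,\hat\sigma_i)\to(0,0)$ and, for each fixed $j$,
$$\Delta_{ij}\to\Delta_j:=\frac{\hat\mu_j^2}{4\hat\sigma_j^2}+\frac\beta2\ln\frac{\hat\sigma_j}2.\tag{11}$$

**Step 1: Narrow segments are not close to one another.** For narrow $j<i$ with $j$ large, one has $\bar\sigma\le j^{-3}$ and
$$|\hat\mu_i-\hat\mu_j|\ge\frac1{j(j+1)}-\frac2{j^3}\ge\frac1{2j^2}\ge\frac{\bar\sigma^{2/3}}2.$$
By (10), $\Delta_{ij}\ge\bar\sigma^{-2/3}/32+\frac\beta2\ln(\bar\sigma/\sqrt2)$, which is bounded below. The finitely many remaining $j$ are covered by (11). Hence $\Delta_{ij}$ is almost surely bounded below over all pairs of narrow segments.

**Step 2: Some wide segments are much closer.** The wide segments are iid. For every $\delta>0$, each has a positive probability of containing no anomaly and satisfying $|\hat\mu_j|<\hat\sigma_j<\delta$, because $f$ is positive near $0$. Almost surely, for every $C$, infinitely many anomaly-free wide segments thus have $\Delta_j<-C$.

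Apply (11) to $n$ of them. It follows that $\Delta_{ij}\to-\infty$, uniformly over the segments $j$ ranked up to the last one used for calibration. By Step 1, all these segments are eventually wide.

**Step 3: The calibration scores vanish.** For these segments, (10) forces $\bar\sigma\to0$ and
$$(\hat\mu_i-\hat\mu_j)^2\le4\beta\bar\sigma^2\ln(\sqrt2/\bar\sigma)\to0.$$
Their points therefore satisfy $|\varepsilon_u|=|X_u|\le|\hat\mu_j|+\sqrt L\,\hat\sigma_j\to0$, uniformly.

For every $\delta>0$, each point of a late narrow segment with $|\varepsilon_u|>\delta$ is thus flagged. The squares have density zero and the noise has no atom. The first statement follows from the strong law of large numbers.

**Step 4: Standardized segments.** Under the additional hypothesis, Step 3 shows that the first $\lceil n/L\rceil$ segments are eventually wide and free of anomalies.

Condition on the current segment, on all labels and on all pairs $(\hat\mu_j,\hat\sigma_j)$ with $j<i$. The ranking is then fixed, and the earlier standardized segments are independent. Each lies on the sphere $\{z\in\mathbb R^L:\sum z_l=0,\ \sum z_l^2=L\}$.

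For an anomaly-free wide segment, the conditional density with respect to the uniform law on this sphere is proportional to $\prod_lf(\hat\mu_j+\hat\sigma_jz_l)$. After normalization, it tends uniformly to $1$ as $(\hat\mu_j,\hat\sigma_j)\to(0,0)$. The uniform law is the law of a standardized Gaussian sample, and the law of the standardized current segment does not depend on $i$. Bounded convergence gives the second statement. ∎

### A.7 Proof of Proposition 1

Use the variables $Y_u$ of Section A.1, and break ties between observations with auxiliary uniform variables. Let $u$ belong to segment $i$. If $i-1<\lfloor n/L\rfloor$, nothing is flagged, so assume the contrary.

Condition on the $d$ chosen order statistics of an earlier segment. They cut the line into $d+1$ intervals, with probabilities $p_0,\dots,p_d$ under the law of that segment. Each interval contains at least $g$ of the other points. These points, taken with their $Y$-values, are independent draws from the law of the segment conditioned on their interval.

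Draw $g$ intervals independently with probabilities $p_0,\dots,p_d$. At each draw, take at random an unused point of the drawn interval. This is always possible. Conditionally on the order statistics, the $g$ extracted points are iid with the unconditioned law of the segment.

Do this independently in every earlier segment. The ranking depends only on the chosen order statistics and on the current segment. The $g\lfloor n/L\rfloor$ values of $Y$ extracted from the first $\lfloor n/L\rfloor$ ranked segments are therefore iid copies of $Y_u$, independent of it.

All normal points of these segments belong to the calibration set. If $u$ is normal, any point with a larger $Y$-value is also normal. A false alarm at $u$ thus requires that fewer than $\nu$ extracted values exceed $Y_u$. By exchangeability, this has probability at most $\nu/(g\lfloor n/L\rfloor+1)$. ∎
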